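# Soft Orientation Pooling: Sharp Worst-Case Bounds on the Number of Sampled Rotations in 3D

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant recognition of volumetric patterns relies on pooling a filter response over 3D rotations. ILPO-Net does this with a soft maximum, the ratio of the integrals of $\mathrm{relu}(f)^2$ and $\mathrm{relu}(f)$, which was reported to need fewer sampled rotations than the hard maximum. We determine its worst-case sampling cost up to absolute constants. Consider responses bounded by $1$ in absolute value and of Wigner degree below $L$, with $L\ge3$. Among all fixed sets of rotations with positive weights, a sufficiently small error $\epsilon$ requires $\Theta(L^{24/5}\epsilon^{-3/2})$ rotations, and this number suffices. The Euler grid of ILPO-Net needs $\Theta(L^{6}\epsilon^{-5/2})$ rotations, while $O(L^3\epsilon^{-3/2})$ suffice for the hard maximum. In particular, for $L=3$ the worst-case error on the $K\times K\times K$ grid has order $K^{-6/5}$, whereas the reported empirical law is $4K^{-3}$. The same rates govern the loss of rotational invariance.

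## 1 Introduction

Patterns in molecular structures and medical scans occur in arbitrary orientations. A direct way to recognize them is to correlate the input with every rotated copy of a filter and then pool over the rotations. ILPO-Net [1] makes this practical by expanding the response in Wigner matrices. At each voxel it obtains a band-limited function on $SO(3)$, which it reduces to one number by a hard or a soft maximum.

Both operations are exactly invariant when all rotations are used. An implementation, however, evaluates finitely many, and it pays for each of them at every voxel. The number of rotations needed for a given accuracy is therefore a basic cost of the method.

The soft maximum appears to be the cheaper operation. For band limit $L=3$ and a grid of $K^3$ rotations, Zhemchuzhnikov and Grudinin report errors of about $2.75K^{-2}$ for the hard maximum and $4K^{-3}$ for the soft one [1, Appendix C.2]. They prove a convergence rate only for the hard maximum.

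This paper shows that the order is reversed in the *worst case*. We find the order of the worst-case error of the soft maximum, both on that grid and for the best fixed choice of rotations and positive weights.

## 2 Related Work

Two lines of research bear on this question. The first studies sampled nonlinear operations in invariant and equivariant networks. Their errors have been measured for spherical CNNs [3] and for spherical activations in graph networks [4]. The successor of ILPO-Net avoids sampling by replacing the ReLU with a polynomial [2], which changes the operation. The closest result to ours is Theorem D.4 of [1], which bounds the error of the sampled hard maximum by $O(L^{5/2}\|f\|_2/K)$.

The second line studies the numerical integration of functions with a kink. For absolute values of linear functions on $S^d$, the optimal error with $N$ nodes has order $N^{-1/2-3/(2d)}$. The lower bound is due to Bourgain, Lindenstrauss and Milman [5], and the upper bound was developed by Bourgain and Lindenstrauss [6], Matoušek [7] and Siegel [8]. Marcinkiewicz–Zygmund inequalities treat spherical polynomials of higher degree [9]. These results compare the error with a norm of the whole function. The soft maximum divides by the integral of the positive part, which can be arbitrarily small compared with that norm.

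We also borrow several tools. Hiding a function between the nodes is the classical way to prove lower bounds for integration [10]. Antithetic pairs in small cells are due to Haber [11]. Error bounds that shrink with the size of the integral appear in relative approximations of set systems [12]. Studying critical points through Taylor polynomials is Yomdin's method [13].

We know of no earlier sharp sampling bound for the soft maximum. Our contributions are:

1. A worst-case lower bound for every fixed rule with positive weights, for each $L\ge2$ and each $p$-norm with $1\le p\le\infty$.
2. For each number of nodes, one rule that attains this bound for all such $L$ and $p$, with no logarithmic loss.
3. The exact order of the worst-case error on the Euler grid, for bounded responses and $L\ge3$.

## 3 Theory

### 3.1 Problem statement

Let $\mu$ be the Haar probability measure on $SO(3)$. Let $V_L$ be the real span of the Wigner matrix entries of degree below $L$. Equivalently, $V_L$ consists of the polynomials of degree below $L$ in the entries of a rotation matrix. In the continuous model of [1], every $f\in V_L$ is a response, as one sees by giving the filter orthonormal radial profiles.

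Write $f_\pm=\max(\pm f,0)$. A *rule* is a measure $Q=\sum_i w_i\delta_{R_i}$ with finitely many nodes $R_i$ and weights $w_i>0$, chosen independently of $f$. The true and sampled soft maxima are

$$S(f)=\frac{\mu(f_+^2)}{\mu(f_+)},\qquad S_Q(f)=\frac{Q(f_+^2)}{Q(f_+)}.$$

We set $0/0=0$, which makes both continuous on $V_L$. We study

$$E_p(Q,L)=\sup\{|S_Q(f)-S(f)|:\ f\in V_L,\ \|f\|_p\le1\}.$$

The *Euler grid* $Q^{\rm Eul}_K$ of [1] is a product rule in the ZYZ angles $(\alpha,\beta,\gamma)$. It uses the $K$ multiples of $2\pi/K$, equally weighted, for $\alpha$ and $\gamma$. It uses the $K$-point Gauss–Legendre rule for $\cos\beta$. We normalize its mass to $1$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $c,C>0$ denote absolute constants. Distance in $SO(3)$ is the rotation angle, so a ball of radius $r\le\pi$ has measure $\asymp r^3$.

Along a geodesic, $f\in V_L$ is a trigonometric polynomial of degree below $L$. By Bernstein's inequality, a unit left-invariant derivative therefore acts on $V_L$ with norm at most $L$ in every $p$-norm. In particular, $|f|\ge\|f\|_\infty/2$ on a ball of radius $1/(2L)$, so

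$$\|f\|_\infty\lesssim L^{3/p}\|f\|_p,\qquad E_p(Q,L)\lesssim L^{3/p}.\tag{1}$$

### 3.2 Method

We outline the argument for $p=\infty$; the appendices contain the proofs. The soft maximum is the average of $f$ weighted by $f_+$. A narrow peak of height $a$ has mass only $a^{5/2}/L^3$. A low but wide positive region of larger mass pulls the average down, and a rule that misses this region makes an error of order $a$. The proof has four steps:

1. **Amplification.** A mass $\delta$ hidden between the nodes forces an error of order $\min\{1,(L^3\delta)^{2/5}\}$ (Lemma A.1).
2. **Hiding.** For $N\ge L^3$, any $N$ nodes leave room for $\delta\asymp(L/N^{1/3})^5$. For $K\ge L$, the Euler grid leaves whole sheets empty and allows $\delta\asymp(L/K)^3$ (Lemma A.2).
3. **Construction.** A randomized point set integrates positive parts of smooth functions with an error governed by the $3/5$ power of their integral (Theorem B.3).
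4. **Conversion.** Estimates of this kind give matching upper bounds for the ratio (Appendix C).

## 4 Results

### 4.1 Orientation invariance

A network could tolerate a biased pooling operation if it were invariant. For the soft maximum, the two requirements are equivalent in the worst case.

**Proposition 4.1.** *Put $f^{R'}(R)=f(RR')$. For every rule $Q$, the supremum of $|S_Q(f^{R'})-S_Q(f)|$ over $R'\in SO(3)$ and $f\in V_L$ with $\|f\|_p\le1$ lies between $E_p(Q,L)$ and $2E_p(Q,L)$.*

*Proof.* The upper bound holds because $S$ is invariant. For $j=1,2$, the average of $Q((f^{R'}_+)^j)$ over $R'$ is $Q(1)\mu(f_+^j)$. Hence $S(f)$ is a weighted average of the numbers $S_Q(f^{R'})$, which gives the lower bound. ∎

### 4.2 Optimal sampling

**Theorem 4.2.** *Let $L\ge2$, $N\ge1$ and $1\le p\le\infty$. Every rule $Q$ with at most $N$ nodes satisfies*

$$E_p(Q,L)\gtrsim\min\left\{L^{3/p},\ L^{\frac{16}5+\frac9{5p}}N^{-2/3}\right\}.$$

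*For each $N$ there is a rule with at most $N$ nodes that satisfies the reverse inequality, up to an absolute constant, for all these $L$ and $p$.*

For the 2-norm used in [1], the optimal error thus has order $\min\{L^{3/2},L^{41/10}N^{-2/3}\}$.

### 4.3 Sampling on the Euler grid

**Theorem 4.3.** *Let $L\ge3$ and $K\ge1$. Then*

$$E_\infty(Q_K^{\rm Eul},L)\asymp\min\left\{1,\ (L^2/K)^{6/5}\right\}.$$

*Moreover, $E_p(Q_K^{\rm Eul},L)\gtrsim\min\{L^{3/p},L^{\frac{12}5+\frac9{5p}}K^{-6/5}\}$ for $1\le p\le\infty$.*

### 4.4 Comparison with the hard maximum

The gradient of $f$ vanishes at its maximum, and the Euler grid has a node within distance $O(1/K)$ of that point. The usual Taylor estimate therefore bounds the error of the hard maximum by $O(L^2K^{-2}\|f\|_\infty)$. Table 1 compares the resulting costs.

| Pooling | Sampling | Number of rotations |
|---|---|---|
| Hard maximum | Euler grid | $O(L^3\epsilon^{-3/2})$ |
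| Soft maximum | Best rule | $\Theta(L^{24/5}\epsilon^{-3/2})$ |
| Soft maximum | Euler grid | $\Theta(L^6\epsilon^{-5/2})$ |

*Table 1: Cost of worst-case error $\epsilon$, for $\|f\|_\infty\le1$, $L\ge3$ and $\epsilon$ below an absolute constant.*

The guarantee of [1, Theorem D.4] also fails to transfer to the soft maximum. It prescribes $K\asymp L^{5/2}/\epsilon$ when $\|f\|_2\le1$. With this $K$ and $\epsilon\le1$, Theorem 4.3 gives a worst-case soft error $\gtrsim L^{3/10}\epsilon^{6/5}$, which is unbounded in $L$.

## 5 Discussion and Conclusion

For bounded responses and a fixed $L\ge3$, better sampling improves the worst-case error of soft pooling from order $N^{-2/5}$ to order $N^{-2/3}$, and no further. As $L$ grows, even the best rule needs more rotations than the hard maximum, by a factor of order at least $L^{9/5}$.

These results do not contradict the measurements in [1]. They show that the empirical law $K^{-3}$ cannot become a uniform guarantee for any rule with $K^3$ nodes. We have not tested how often trained networks produce the difficult responses. The optimal rule is obtained probabilistically, and the constants in its analysis are very large. Adaptive nodes and signed weights are outside our model.

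## References

[1] D. Zhemchuzhnikov, S. Grudinin. ILPO-NET: Network for the invariant recognition of arbitrary volumetric patterns in 3D. arXiv:2403.19612.

[2] D. Zhemchuzhnikov, S. Grudinin. On the Fourier analysis in the SO(3) space: the EquiLoPO Network. arXiv:2404.15979.

[3] C. Esteves, C. Allen-Blanchette, A. Makadia, K. Daniilidis. Learning SO(3) equivariant representations with spherical CNNs. arXiv:1711.06721.

[4] S. Passaro, C. L. Zitnick. Reducing SO(3) convolutions to SO(2) for efficient equivariant GNNs. arXiv:2302.03655.

[5] J. Bourgain, J. Lindenstrauss, V. Milman. Approximation of zonoids by zonotopes. *Acta Math.* 162, 1989.

[6] J. Bourgain, J. Lindenstrauss. Distribution of points on spheres and approximation by zonotopes. *Israel J. Math.* 64, 1988.

[7] J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.* 177, 1996.

[8] J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

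[9] F. Filbir, R. Hielscher, T. Jahn, T. Ullrich. Marcinkiewicz–Zygmund inequalities for scattered and random data on the $q$-sphere. arXiv:2303.00045.

[10] N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik Moskov. Univ.* 4, 1959.

[11] S. Haber. A modified Monte-Carlo quadrature II. *Math. Comp.* 21, 1967.

[12] S. Har-Peled, M. Sharir. Relative $(p,\varepsilon)$-approximations in geometry. *Discrete Comput. Geom.* 45, 2011.

[13] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264, 1983.

[14] A. N. Kolmogorov, V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.

# Appendix

## A Limitation of sampling over rotations

For $m\ge2$ we use the normalized Fejér kernel

$$\Phi_m(\theta)=\left(\frac{\sin(m\theta/2)}{m\sin(\theta/2)}\right)^2=\frac1m\sum_{|j|<m}\Big(1-\frac{|j|}m\Big)e^{ij\theta}.$$

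It is a polynomial of degree $m-1$ in $\cos\theta$. For $|\theta|\le\pi$, these formulas give

$$1-\Phi_m(\theta)\asymp\min(1,m^2\theta^2),\qquad \Phi_m(\theta)\lesssim(1+m|\theta|)^{-2}.\tag{2}$$

Call $g$ a *hidden function* for $(Q,L)$ if it has degree at most $L/2$, satisfies $|g|\le1$ and $\max g\ge1/4$, and is nonnegative at every node.

**Lemma A.1.** *Let $L\ge3$ and $B=L^{3/p}$. If $g$ is a hidden function with $\delta=\mu(g_-)>0$, then*

$$E:=E_p(Q,L)\gtrsim\min\{B,\ B^{3/5}(L^3\delta)^{2/5}\}.$$

*Proof.* Let $\omega(R)$ be the distance to a maximum point $R_0$ of $g$. The function $\cos\omega=(\operatorname{tr}(R_0^{-1}R)-1)/2$ has degree one. By Bernstein's inequality, $g\ge1/8$ where $\omega\le1/(8L)$.

If $L\ge12$, put $m=\lfloor L/6\rfloor$ and $v=1+B\Phi_m(\omega)^2$. Otherwise put $m=2$ and $v=B$. By (2), $\mu(\Phi_m(\omega)^2)\lesssim L^{-3}$, so $\|v\|_p\lesssim1$. For $a>0$ below a small absolute constant, define

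$$U=(\Phi_m(\omega)-1+a)\,v.$$

The functions $U$, $Ug$ and $-vg$ belong to $V_L$ and have $p$-norm $\lesssim1$. Thus $S$ and $S_Q$ differ by $\lesssim E$ on each of them.

By (2), $U$ is positive only where $\omega\le C\sqrt a/L\le1/(8L)$. Also $U\le2Ba$ everywhere, and $U\gtrsim Ba$ where $\omega\le c\sqrt a/L$. Hence

$$\mu(U_+^j)\asymp(Ba)^ja^{3/2}L^{-3}\quad(j=1,2),\qquad S(U)\asymp Ba.$$

At the nodes $(Ug)_+=U_+g$, and $1/8\le g\le1$ wherever $U>0$. Whatever the weights, it follows that

$$S_Q(U)\le64\,S_Q(Ug).$$

On the whole group, $(Ug)_+=U_+g+U_-g_-$, and the two terms are never both nonzero. Where $g<0$ we have $\omega>1/(8L)$, so $U_-\asymp v\ge1$. Therefore

$$S(Ug)\le\frac{\mu(U_+^2)+\mu((U_-g_-)^2)}{\mu(U_-g_-)}\lesssim\frac{B^2a^{7/2}}{L^3\delta}+S(-vg).$$

Since $S_Q(-vg)=0$, the last term is $\lesssim E$. Combining these estimates gives

$$Ba\lesssim Ba\cdot\frac{Ba^{5/2}}{L^3\delta}+E.$$

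Take $a=c\min\{1,(L^3\delta/B)^{2/5}\}$, with $c$ small enough to absorb the first term on the right. ∎

**Lemma A.2.** *Let $x(R)=R_{33}$ if $d=1$, and $x(R)=(R_{11},R_{22},R_{33})$ if $d=3$. Suppose that $L$ exceeds a sufficiently large absolute constant $L_0$, and that $x$ takes at most $M$ values on the nodes. Then there is a hidden function with*

$$\mu(g_-)\gtrsim\min(1,LM^{-1/d})^{d+2}.$$

*Proof.* Increasing $M$, we may assume $M\ge L^d$. Put $m=2\lfloor L/12\rfloor$ and $r=c_0M^{-1/d}$ with $c_0$ small. Then $mr\le c_0$.

The distribution of $x$ under $\mu$ has density bounded below on $[-1/3,1/3]^d$. Indeed, $R_{33}$ is uniform on $[-1,1]$. For $d=3$, the squared quaternion coordinates are the four numbers $(1\pm x_1\pm x_2\pm x_3)/4$ with an even number of minus signs. They have the Dirichlet$(\frac12,\frac12,\frac12,\frac12)$ density, which is bounded below on the simplex.

*Choosing the holes.* In $(\mathbb R/2\pi\mathbb Z)^d$ consider the grids $\Gamma=(2\pi/m)\mathbb Z^d$ and $\Gamma'=(4\pi/m)\mathbb Z^d$. Call $z\in\Gamma'$ a candidate if $|\cos z_j|\le1/20$ for all $j$. There are $\asymp m^d$ candidates.

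Choose $t$ uniformly in $[-1/10,1/10]^d$, and define $\theta(R)\in[0,\pi]^d$ by $\cos\theta_j=(x_j+t_j)/2$. Call a candidate good if no node satisfies $|\cos\theta_j-\cos z_j|\le r$ for all $j$. A candidate fails to be good with probability at most $M(20r)^d\le1/2$. Fix $t$ for which the set $Z$ of good candidates has size $\gtrsim m^d$.

*The function.* Put $W_z(\theta)=\prod_j\Phi_m(\theta_j-z_j)$. Summing Fourier series gives

$$\sum_{z\in\Gamma}W_z=1,\qquad\sum_{z\in\Gamma'}W_z=\prod_j\cos^2(m\theta_j/4).$$

Define

$$W=\sum_{z\in Z}W_z,\qquad\tau=\Big(\frac{mr}{2\pi}\Big)^2,\qquad g=1-W-\tau.$$

The set $Z$ is invariant under coordinate sign changes. Hence $g$ is a polynomial in the $\cos\theta_j$ of degree at most $3(m-1)\le L/2$. Clearly $|g|\le1$. Some point of $\Gamma\setminus\Gamma'$ in $[0,\pi]^d$ has all $|\cos z_j|\le1/20$. It is a value of $\theta(R)$, and there $g=1-\tau\ge1/4$.

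At a node, let $z$ be the point of $\Gamma'$ nearest to $\theta$, and put $s=|\theta-z|_\infty\le2\pi/m$. If $s>r$, then $1-W\ge\sin^2(ms/4)\ge\tau$. If $s\le r$, then $z\notin Z$, so $1-W\ge W_z\ge1/2\ge\tau$. Thus $g$ is a hidden function.

For $z\in Z$, (2) gives $g\le Cm^2|\theta-z|_\infty^2-\tau$. This is at most $-\tau/2$ when $|\theta-z|_\infty\le cr$. For $z\in Z\cap[0,\pi]^d$ these regions are disjoint. Each corresponds to a box of values of $x$ inside $[-1/3,1/3]^d$ with sides $\asymp r$. Hence $\mu(g_-)\gtrsim\tau m^dr^d\asymp(mr)^{d+2}$. ∎

**Proof of the lower bounds in Theorems 4.2 and 4.3.** For $L>L_0$, combine the two lemmas. Use $(d,M)=(3,N)$ for a general rule. Use $(d,M)=(1,K)$ for the Euler grid, where $R_{33}=\cos\beta$. If $M\le L^d$, the resulting bound is $\gtrsim B$, because $B\le L^3$.

For $2\le L\le L_0$, choose a ball of radius $r=cN^{-1/3}$ without nodes, and let $\omega$ be the distance to its center. The function $f=\cos\omega-\cos r\in V_2$ has $|f|\le2$, $S_Q(f)=0$ and $S(f)\asymp r^2$. This completes the lower bound in Theorem 4.2, and it also covers $K=1$ in Theorem 4.3.

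For the Euler grid with $3\le L\le L_0$ and $K\ge2$, take

$$g=\tfrac14(1+\cos\beta)\big(\cos(\pi/K)-\cos(\alpha+\gamma-\pi/K)\big).$$

It has degree one, since $(1+\cos\beta)e^{i(\alpha+\gamma)}=R_{11}+R_{22}+i(R_{21}-R_{12})$. At a node, $\alpha+\gamma-\pi/K$ is an odd multiple of $\pi/K$, so $g\ge0$. Also $|g|\le1$, $\max g\ge1/2$ and $\mu(g_-)\asymp K^{-3}$. Lemma A.1 gives $E_p\gtrsim K^{-6/5}$. ∎

## B Construction of the sampling points

### B.1 Positive parts of smooth functions

Fix $k=3000$. Call $F\in C^k(\mathbb R^3)$ *admissible* if it is supported in a unit cube and its partial derivatives of orders $0,\dots,k$ are bounded by $1/3$ in absolute value. In this appendix $n,\lambda,q\in\{1,2,4,\dots\}$, and

$$G(y)=n^2F(y/n),\qquad F\text{ admissible},\qquad\int G_+\le\lambda.$$

The Hessian of $G$ has norm at most $1$. If $G(y)\ge v>0$, then $G\ge v/2$ on half of the ball of radius $\sqrt v$ about $y$. So

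$$\int_{|y'-y|\le\sqrt v}G_+(y')\,dy'\gtrsim v^{5/2}.\tag{3}$$

Together with $G(y+\nabla G(y))\ge G(y)+|\nabla G(y)|^2/2$, this gives

$$G\lesssim\lambda^{2/5}\quad\text{and}\quad|\nabla G|\lesssim\lambda^{1/5}\quad\text{on }\{G\ge0\}.\tag{4}$$

We split $G_+=\sum_q\psi_q$ into layers, with uniform convergence:

$$\psi_1=(G-1)_+,\qquad\psi_q=(G-1/q)_+-(G-2/q)_+\quad(q\ge2).$$

Each layer is $C\lambda^{1/5}$-Lipschitz. Put $T=\lambda q$ and $\sigma=\sqrt{\lambda/q}$. For the cell $u+[0,1]^3$ with $u\in\mathbb Z^3$, the error of an antithetic pair is

$$X_u(x)=\frac{\psi_q(u+x)+\psi_q(u+\mathbf 1-x)}2-\int_{u+[0,1]^3}\psi_q,\qquad x\in[0,1]^3.$$

Each $X_u$ has mean zero, and $\sum_u\int|X_u|\le2\lambda$.

**Lemma B.1.** *We have $|X_u|\lesssim\sigma$ and $\sum_u\int X_u^2\lesssim\sigma^2$.*

*Proof.* For $q\ge2$, both claims follow from $|X_u|\le1/q$. Let $q=1$. The first claim follows from the Lipschitz bound.

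If $G-1$ has no zero in the cell, then $|X_u|\lesssim1$, because a pair integrates affine functions exactly. Otherwise, choose a zero and let $g_u$ be the largest absolute value of a first partial derivative there. Then $|X_u|\lesssim1+g_u$. Call such a cell steep if $g_u\ge100$. All other cells together contribute $\lesssim\sum_u\int|X_u|\le2\lambda$.

For a steep cell, let $e$ be the signed coordinate vector along which that derivative equals $g_u$. For $y$ in the cell and $10\le t\le g_u/2$,

$$G(y+te)\ge1+g_ut-3g_u-\tfrac12(t+\sqrt3)^2\ge1+g_ut/5.$$

Map $u$ to the cell $u+\lfloor g_u/2\rfloor e$, on which $G\gtrsim g_u^2$. Two steep cells with the same $e$ and the same image are fewer than $10$ steps apart, since otherwise $G>1$ throughout one of them. The map is thus at most $60$-to-one, and $\sum_{\rm steep}g_u^2\lesssim\lambda$. ∎

**Lemma B.2.** *The set $\{G>1/q\}$ meets $\lesssim T^{84/k}$ closed dyadic cubes of side $r=\min(n,T^{10})$.*

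*Proof.* Let $C_1$ be a large constant. If $n\le C_1T^{10}$, the support of $G$ meets $O(1)$ such cubes. Assume $n>C_1T^{10}$.

Let $\Omega$ be a component of $\{G>1/(2q)\}$ that meets $\{G>1/q\}$. By (3), every unit ball centered in $\Omega$ carries $G_+$-mass $\gtrsim q^{-5/2}$. Since $\Omega$ is connected, its diameter is $\lesssim\lambda q^{5/2}\le T^3$. It therefore meets $O(1)$ cubes, and it remains to count these components.

Let $z$ maximize $G$ on $\Omega$, so that $\nabla G(z)=0$. In every unit direction $e$, the function drops by at least $1/(2q)$ at some distance $t\lesssim T^3$. The third derivatives of $G$ are $\lesssim1/n$, so Taylor's formula gives

$$\partial_e^2G(z)\le-\frac1{qt^2}+\frac{Ct}n\le-\kappa,\qquad\kappa=c_1T^{-7}.$$

Here $c_1$ may be any sufficiently small constant. Thus $z/n$ is a critical point of $F$ with Hessian at most $-\kappa\,\mathrm{Id}$.

For $\rho=c\kappa$, the Hessian of $F$ is at most $-\frac\kappa2\mathrm{Id}$ within distance $2\rho$ of this point, so no other critical point lies there. The balls of radius $\rho$ about the points $z/n$ are therefore disjoint. On the boundary of each, $F$ is below its central value by at least $\kappa\rho^2/4$.

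Cover the support of $F$ by $\lesssim\kappa^{-12/k}$ cubes of side $\kappa^{4/k}\ge\rho$. For each cube, let $P$ be the Taylor polynomial of degree $k-1$ at its center. Within distance $\rho$ of the cube,

$$|F-P|\lesssim\kappa^4,\qquad\|\nabla^2(F-P)\|\lesssim\kappa^2.$$

If $c_1$ is small, $P$ has a nondegenerate local maximum inside each of our balls centered in the cube. By Bézout's theorem, $\nabla P$ has at most $k^3$ nondegenerate zeros. The number of components is thus $\lesssim\kappa^{-12/k}\lesssim T^{84/k}$. ∎

### B.2 The point set

With independent pairs, a union bound over positions would cost a logarithm. We instead reuse random choices, so that the cubes of side $r$ show only polynomially many patterns in $r$, apart from a common shift.

**Theorem B.3.** *For every $H=2^J$ there is a multiset $\Lambda\subset\mathbb R^3$, made of one antithetic pair from each cell, with the following property. For every power of two $n\le H$ and every admissible $F$,*

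$$\Big|\frac1{2n^3}\sum_{y\in\Lambda}F_+(y/n)-\int F_+\Big|\lesssim n^{-5}+n^{-2}\Big(\int F_+\Big)^{3/5}.$$

*Proof.* For each $0\le j\le J$, attach a uniform element of $(\mathbb R/\mathbb Z)^3$ to every class in $(\mathbb Z/2^{kj}\mathbb Z)^3$, all independently. Let $\zeta_j(u)$ be the element attached to the class of $\lfloor u/2^j\rfloor$. Let $\mathrm{tent}$ apply the map $\xi\mapsto2\operatorname{dist}(\xi,\mathbb Z)$ to each coordinate. It is Lipschitz, and it sends a uniform point of the torus to a uniform point of $[0,1]^3$. In cell $u$ we use the pair with parameter

$$x_u=\mathrm{tent}\Big(\sum_{j=0}^J\zeta_j(u)\Big).$$

Fix $\lambda$, $q$ and $r=2^i\le\min(H,T^{10})$.

*A net of functions.* Consider all nonzero restrictions of layers $\psi_q$ to dyadic cubes of side $r$, translated to $[0,r]^3$. Here $G$ ranges over all functions as above with $n\ge r$. On such a cube, $G$ rescaled to $[0,1]^3$ has $C^k$ norm $\lesssim T^{20}$. Indeed, its derivatives of order $j\ge2$ are at most $r^jn^{2-j}\le r^2$, and (4) controls the lower orders at one point.

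The unit ball of $C^k([0,1]^3)$ has a uniform $\varepsilon$-net of size $\exp(C\varepsilon^{-3/k})$ [14]. Our family therefore has a $T^{-31}$-net, consisting of its own members, of size $\exp(CT^{153/k})$.

*A net of patterns.* On a dyadic cube of side $r$, the levels $j>i$ contribute a constant shift. The levels $j\le i$ have period $r^{k+1}$, so at most $r^{3k}\le T^{30k}$ positions of the cube need to be considered. For the shift we take a $T^{-32}$-net of size $\lesssim T^{96}$. Replacing the function and the shift by net elements changes the sum of $X_u(x_u)$ over the cube by $\lesssim r^3T^{-31}\le1/T\le\sigma$.

*Concentration.* Fix a net function, a position and a net shift. Condition on all levels except $j=\lceil i/k\rceil$. The cube splits into blocks of side $b=2^j\le2T^{10/k}$, and different blocks receive independent uniform values of $\zeta_j$. The block sums are therefore independent and centered. By Lemma B.1 and Cauchy–Schwarz, they are bounded by $Cb^3\sigma$ and have total variance $\lesssim b^3\sigma^2$. By Bernstein's tail inequality, for $t\ge1$ their sum exceeds $Cb^3\sigma t$ in absolute value with probability at most $2e^{-t}$.

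Take $t=C_2T^{153/k}$. The probability of any failure is at most

$$C\sum_{\lambda,q}\ \sum_{r\le T^{10}}T^{30k+96}\exp\big((C-C_2)T^{153/k}\big).$$

This is below $1$ for a large absolute constant $C_2$. Fix an outcome without failures. The error on every cube considered is then $\lesssim T^{183/k}\sigma$.

*Summation.* Given $G$, choose $\lambda\asymp1+\int G_+$. By Lemma B.2, the total error for $\psi_q$ is

$$\lesssim T^{267/k}\sigma\le T^{1/10}\sigma=\lambda^{3/5}q^{-2/5}.$$

Summing over $q$ gives $|\frac12\sum_\Lambda G_+-\int G_+|\lesssim1+(\int G_+)^{3/5}$. Divide by $n^5$ and use $\int G_+=n^5\int F_+$. ∎

## C Upper bounds of the sampling softmax error

For $f\in V_L$ and a rule $Q$, put

$$I=\mu(f_+),\qquad\Delta=\sup_{t\ge0}\big|(Q-\mu)\big((f-t)_+\big)\big|.$$

If $I=0$, both soft maxima vanish, so we assume $I>0$.

**Lemma C.1.** *We have $|S_Q(f)-S(f)|\lesssim L^{6/5}\|f\|_\infty^{3/5}\,I^{2/5}\min(1,\Delta/I)$.*

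*Proof.* Both soft maxima lie in $[0,a]$, where $a=\max f$. Moreover,

$$I\,(S_Q(f)-S(f))=(Q-\mu)(f_+^2)-S_Q(f)\,(Q-\mu)(f_+).$$

Since $f_+^2=2\int_0^a(f-t)_+\,dt$, the error is at most $a\min(1,3\Delta/I)$. By Bernstein's inequality, $f\ge a/2$ within distance $L^{-1}(a/\|f\|_\infty)^{1/2}$ of its maximum point. Hence $I\gtrsim a^{5/2}L^{-3}\|f\|_\infty^{-3/2}$, which bounds $a$ as required. ∎

### C.1 The optimal rule

**Proof of the upper bound in Theorem 4.2.** Fix smooth charts $\Pi_1,\dots,\Pi_{s_0}:\mathbb R^3\to SO(3)$ and smooth functions $\rho_s\ge0$ supported in $(0,1)^3$ such that $\mu(\varphi)=\sum_s\int\rho_s\,(\varphi\circ\Pi_s)$. If $N<2s_0$, any one-node rule works by (1). Otherwise, let $H$ be the largest power of two with $2s_0H^3\le N$. With $\Lambda$ from Theorem B.3, define

$$Q(\varphi)=\frac1{2H^3}\sum_s\sum_{y\in\Lambda}\rho_s(y/H)\,\varphi(\Pi_s(y/H)).$$

This rule has at most $N$ nodes and does not depend on $L$ or $p$.

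Let $\ell$ be the power of two in $[L,2L)$. If $\ell>H$, then $N\lesssim L^3$ and (1) suffices, because $6/5+9/(5p)\ge3/p$. Otherwise put $n=H/\ell\asymp N^{1/3}/L$.

Take a smooth partition of unity $\chi_\nu$ on $\mathbb R^3$, formed by the half-integer translates of one nonnegative bump supported in a unit cube. Keep the cubes that meet $[0,\ell]^3$. Let $M_{s\nu}$ be the $C^k$ norm of $f_s(x)=f(\Pi_s(x/\ell))$ on cube $\nu$. The Sobolev embedding $W^{k+4,1}\subset C^k$ on a unit cube and Bernstein's inequality in the 1-norm give

$$\sum_{s,\nu}M_{s\nu}\lesssim\ell^3\|f\|_1.$$

Here the factor $\ell^{-j}$ from rescaling a derivative of order $j$ cancels the factor $L^j$.

For $t\ge0$, let $F_{s\nu}=\chi_\nu\,\rho_s(\cdot/\ell)\,(f_s-t)$. If $t\ge M_{s\nu}$, its positive part vanishes. Otherwise $F_{s\nu}/(CM_{s\nu})$ is admissible. Theorem B.3 then bounds the integration error for its positive part by

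$$Cn^{-5}M_{s\nu}+Cn^{-2}M_{s\nu}^{2/5}\Big(\int(F_{s\nu})_+\Big)^{3/5}.$$

Sum over $s$ and $\nu$, multiply by $\ell^{-3}$, and apply Hölder's inequality. This gives

$$\Delta\lesssim n^{-5}\|f\|_1+n^{-2}\|f\|_1^{2/5}I^{3/5}.$$

If $I\le n^{-5}\|f\|_1$, use the first entry of the minimum in Lemma C.1. Otherwise the second term above dominates, and we use the second entry. In both cases,

$$|S_Q(f)-S(f)|\lesssim L^{16/5}N^{-2/3}\|f\|_\infty^{3/5}\|f\|_1^{2/5}.$$

The theorem follows from (1) and $\|f\|_1\le\|f\|_p$. ∎

### C.2 The Euler grid

By (1), we may assume $K\ge L^2$. Put $\eta=L/K$.

**Lemma C.2.** *Let $w(\theta)$ be $1/(2\pi)$ or $|\sin\theta|/4$. Let $\nu$ be a positive measure on the circle that agrees with $w\,d\theta$ on trigonometric polynomials of degree below $K$. If $P$ is a real trigonometric polynomial of degree below $L$ with $|P|\le2$, and $1\le A\le1/\eta$, then*

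$$\Big|\nu(P_+)-\int P_+w\Big|\lesssim A^{-2}\int P_+w+A\eta^3.$$

*Proof.* Test $\nu$ against translates of $\Phi_{\lceil K/2\rceil}^2$. Since $w$ is Lipschitz, (2) shows that an arc of length $1/K$ about $\theta$ has $\nu$-mass $\lesssim(w(\theta)+1/K)/K$.

Let $\chi$ be smooth and even, equal to $1$ near $0$, and supported in $(-1,1)$. By Poisson summation, the kernel

$$\Xi(\theta)=-\frac1{2\pi}\sum_{j\ne0}\frac{1-\chi(j/K)}{j^2}e^{ij\theta}$$

satisfies $|\Xi(\theta)|\lesssim K^{-1}(1+K|\theta|)^{-4}$ for $|\theta|\le\pi$. Put $\Psi=\Xi*(\nu-w)$. Exactness gives $\Psi''=\nu-w$, and the mass bound gives $|\Psi|\lesssim K^{-2}(w+1/K)$. Integrating by parts twice,

$$\Big|\nu(P_+)-\int P_+w\Big|\lesssim K^{-2}\int(w+1/K)\,d|(P_+)''|.\tag{5}$$

The measure $(P_+)''$ consists of $P''$ on $\{P>0\}$ and atoms of size $|P'|$ at the endpoints of its at most $L$ components. Its total variation is $\lesssim L^2$. The term $1/K$ thus contributes $\lesssim\eta^3$ to (5).

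Put $h=A/K\le1/L$. A component shorter than $h$ contains a zero of $P'$, so it carries variation $\lesssim L^2h$. Such components carry $\lesssim L^3h$ in total.

Split the other components into $O(1/h)$ arcs $J$ with lengths in $[h,2h]$. Each $J$ contains three subarcs, with lengths and mutual distances $\asymp h$, on which $w\gtrsim w_J:=\max_Jw$. Each subarc contains a point where

$$0\le P\lesssim p_J:=\frac1{hw_J}\int_JPw.$$

Quadratic interpolation at these three points, together with $|P'''|\lesssim L^3$, gives $|P^{(j)}|\lesssim h^{-j}p_J+L^3h^{3-j}$ on $J$ for $j=1,2$. The $w$-weighted variation on $J$, endpoints included, is therefore $\lesssim h^{-2}\int_JPw+L^3h^2$.

Altogether $\int w\,d|(P_+)''|\lesssim h^{-2}\int P_+w+L^3h$. Substituting this into (5) proves the lemma. ∎

**Proof of the upper bound in Theorem 4.3.** Let $\|f\|_\infty\le1$. Only $0\le t\le1$ matters in the definition of $\Delta$. In each Euler angle, $f-t$ is a trigonometric polynomial of degree below $L$, bounded by $2$ in absolute value.

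We discretize one angle at a time, starting with $\beta$. The angles $(\alpha,-\beta,\gamma)$ and $(\alpha+\pi,\beta,\gamma+\pi)$ give the same rotation. While $\alpha$ and $\gamma$ are still integrated exactly, we may therefore extend both measures in $\beta$ evenly to the circle. Lemma C.2 then applies with $w=|\sin\beta|/4$. It applies to $\alpha$ and $\gamma$ with constant $w$.

Each of the three steps changes the current value $I'$ of the integral of $(f-t)_+$ by $\lesssim A^{-2}I'+A\eta^3$. Since $A\ge1$, we obtain

$$\Delta\lesssim A^{-2}I+A\eta^3.$$

If $I\le\eta^3$, Lemma C.1 bounds the error by $C(L\eta)^{6/5}$ directly. Otherwise take $A=I^{1/3}/\eta\in[1,1/\eta]$, so that $\Delta\lesssim\eta^2I^{1/3}$. Lemma C.1 then gives

$$|S_Q(f)-S(f)|\lesssim L^{6/5}\eta^2I^{-4/15}\le(L\eta)^{6/5}=(L^2/K)^{6/5}.\qquad∎$$
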